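\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Blind extraction of equitable partitions without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equitable partition groups the nodes of a network by their role, and one would like to find it from node signals when the edges are hidden.
Scholkemper and Schaub bounded the error of a spectral method for this task. They assumed that the number of classes is known, that the input of the unknown graph filter is constant on the classes, and that the covariance has a spectral gap.
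We remove these assumptions and recover the partition exactly.
First, we show that a statistical form of color refinement finds the coarsest equitable partition of any positive definite covariance matrix from $O(k+(\sqrt{k\log n}+\log n)/\rho^2)$ Gaussian samples.
Here $n$ and $k$ count nodes and classes, and $\rho$ is a correlation margin that is always positive. Neither $k$ nor $\rho$ has to be known.
Second, for class-constant inputs we lower this sample size, and we obtain exact recovery whenever the earlier error bound is below a small constant.
Finally, we prove lower bounds that determine the worst-case sample complexity in $n$, $k$ and $\rho$ up to constant factors in both scenarios.
\end{abstract}

\noindent\textbf{\textit{Index Terms}}--- Equitable partitions, color refinement, graph signal processing, exact recovery, sample complexity

\section{Introduction}

A large network is easier to understand once its nodes are sorted into a few types.
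Communities sort nodes by where they lie, whereas roles sort them by how they are wired.
An exact notion of role is given by an \emph{equitable partition} (EP), in which all nodes of a class send the same total edge weight into each class.
Every graph has a coarsest EP (cEP), which color refinement computes from the edges~\cite{WL}.

Often the edges are hidden and only signals on the nodes can be measured.
Scholkemper and Schaub~\cite{SS} model such signals as noisy outputs of an unknown graph filter, and their main theorem bounds the error of spectral clustering in finding the cEP.
As they point out, the eigenvectors that carry the cEP may lie anywhere in the spectrum.
Their model favors these eigenvectors through an input that is constant on the unknown classes, and their theorem assumes that a gap separates them from the rest.
For a white input, or for a singular quotient matrix, there may be no such gap.
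This leads to our question: \emph{How many signals are needed to recover the cEP exactly when the spectrum does not single it out?}

\medskip\noindent\textbf{Related work.}
The analysis in~\cite{SS} builds on blind community detection~\cite{Wai}.
Teng and Li~\cite{TL} carried it over to external EPs and low-pass filters, again with a known number of classes and a spectral gap.
With a class-constant input, the problem is an instance of variable clustering, for which Bunea et al.~\cite{Bunea} found minimax thresholds in two separation metrics.
Conditionally on the inputs it is also a Gaussian mixture problem, and sharp results are known for few classes of comparable size~\cite{LZZ,CY21,CY26}.
These results concern covariances that are block constant up to a (nearly) diagonal term. An EP only constrains block row sums.

Several of our ingredients have precedents.
Color refinement on the sample covariance was proposed and tested in~\cite{SS}, without a finite-sample guarantee.
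Refinement with a tolerance has been studied for Markov chains~\cite{KT,MS}.
Correlating the difference of two variables with a third is the idea behind the COD method of~\cite{Bunea}.
Our conditioning argument comes from work on adaptive queries to Wishart matrices~\cite{BHSW,Amsel}.
The square-root dependence on the dimension, and the obstacle posed by an unknown design covariance, are familiar from signal detection in regression~\cite{ITV,CV}.

\medskip\noindent\textbf{Contributions and outline.}
We describe the cEP through correlations and define a margin $\rho$ that takes the place of the spectral gap.
For general inputs we then give an algorithm that recovers the cEP exactly at the cost of forming a sample covariance (Theorem~\ref{thm:main}).
To our knowledge, this is the first finite-sample guarantee for this problem that needs neither dominant eigenvectors nor a block-constant covariance.
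For the class-constant inputs of~\cite{SS} we strengthen the result and compare it with their theorem (Theorem~\ref{thm:aligned}).
We close with matching lower bounds (Theorem~\ref{thm:lower}) and examples.
The proofs are in the appendix.

\section{Notation}

\noindent\textbf{Graphs and matrices.}
Graphs are undirected and may have positive weights and self-loops. They have node set $V=\{1,\dots,n\}$, $n\ge2$, and adjacency matrix $A$.
We write $e_u$ for a standard basis vector and $\one_C$ for the indicator vector of $C\subseteq V$.
The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.
Eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are in decreasing order.

\medskip\noindent\textbf{Equitable partitions.}
For a partition $\cP$ of $V$, let $U_\cP$ be the space of vectors that are constant on its cells, and let $Q_\cP$ be the orthogonal projector onto $U_\cP$.
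The partition is \emph{equitable} for a symmetric matrix $M$ if $MU_\cP\subseteq U_\cP$.
It is a \emph{coarsening} of $\cP'$ if $U_\cP\subseteq U_{\cP'}$.
The cEP of $M$ is the unique EP that is a coarsening of every EP.
We denote the cEP to be found by $\cC$, call its $k$ cells \emph{classes}, and put $P=Q_\cC$.
We write $u\sim v$ if $u$ and $v$ lie in the same class.

\medskip\noindent\textbf{Signals.}
We observe $s$ independent copies of
\begin{equation}\label{eq:model}
y=\alpha f(A)x+\sigma z,\qquad x\sim\cN(0,\Omega),\quad z\sim\cN(0,I),
\end{equation}
where $x$ and $z$ are independent, $f$ is an unknown polynomial, $0<\alpha<1$ and $\sigma=1-\alpha$.
The covariance of $y$ is $\Sigma=\alpha^2f(A)\Omega f(A)+\sigma^2I$.
The model of~\cite{SS} is the \emph{aligned} excitation $\Omega=P$.
We allow every $\Omega$ with $\Omega P=P$, which includes the \emph{white} excitation $\Omega=I$.
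As in~\cite{SS}, we assume that $f(A)^2$ has the same cEP $\cC$ as $A$.
Since $A$ commutes with $P$,
\begin{equation}\label{eq:SigmaP}
\Sigma P=(\alpha^2f(A)^2+\sigma^2I)P .
\end{equation}
So a coarsening of $\cC$ is equitable for $\Sigma$ exactly when it is equitable for $f(A)^2$, and $\cC$ is also the cEP of $\Sigma$.

\section{Equitable partitions and correlations}

Let $y\sim\cN(0,\Sigma)$ with $\Sigma$ positive definite, and let $\cC$ be the cEP of $\Sigma$.
For a subspace $U\subseteq\R^n$ and nodes $u\ne v$, consider the multiple correlation
\[
R_U(u,v)=\max_{h\in U\setminus\{0\}}\operatorname{corr}(y_u-y_v,\;h^\top y).
\]
We abbreviate $R_\cP=R_{U_\cP}$. This number measures how well the cell sums of the signal predict $y_u-y_v$.

The covariance of $y_u-y_v$ and $h^\top y$ is $(\Sigma h)_u-(\Sigma h)_v$.
Hence, for every coarsening $\cP$ of $\cC$,
\begin{equation}\label{eq:null}
u\sim v\quad\Longrightarrow\quad R_\cP(u,v)=0 .
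\end{equation}
A strict coarsening $\cP$ is not equitable, so there are cells $C,C'$ such that $\Sigma\one_{C'}$ is not constant on $C$.
If we cut $C$ along a level set of this vector, all pairs across the cut have $R_\cP>0$.

\medskip\noindent\textbf{The margin.}
We record the strength of the best available cut:
\[
\rho_\cP=\max_{C\in\cP}\ \max_{\emptyset\ne W\subsetneq C}\ \min_{u\in W,\,v\in C\setminus W}R_\cP(u,v),
\qquad \rho=\min_{\cP}\rho_\cP .
\]
The last minimum runs over the strict coarsenings of $\cC$, and $\rho=1$ if $k=1$.
By the above, $\rho>0$ for every $\Sigma$.
For unweighted graphs the margin can be bounded explicitly.

\begin{proposition}\label{prop:graphs}
In model \eqref{eq:model}, let $A$ have integer entries and let $k\ge2$.
\begin{enumerate}
\item[(i)] If $f$ has integer coefficients, then $\rho\ge\alpha^2/(\sqrt{2n}\,\|\Sigma\|)$.
\item[(ii)] If $\alpha^2|f(\lambda)^2-f(\lambda')^2|\ge\kappa|\lambda-\lambda'|$ for all eigenvalues $\lambda,\lambda'$ of $A$ restricted to $U_\cC$, then $\rho\ge\kappa/(\sqrt2\,nk\|\Sigma\|)$.
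\end{enumerate}
\end{proposition}

\section{Scenario I: General excitations}

We now turn \eqref{eq:null} into a test.
Let $s=2m$, fix a failure probability $c\in(0,1)$, and put
\[
L=\log\frac{4n^4}{c},\qquad \epsilon=3\sqrt{L/m},\qquad \tau_t=\frac{t+2\sqrt{tL}+2L}{1-\epsilon}.
\]
Let $\hat\nu_{uv}$ be the mean of $(y_u-y_v)^2$ over the first $m$ samples. It estimates $\nu_{uv}=\operatorname{Var}(y_u-y_v)$.
The other $m$ samples form the columns of $Y\in\R^{n\times m}$.
For a subspace $U\subseteq \R^n$, let $\Pi_U$ be the orthogonal projector onto $Y^\top U\subseteq\R^m$, and set
\[
T_U(u,v)=\frac{\|\Pi_UY^\top(e_u-e_v)\|^2}{\hat\nu_{uv}},\qquad T_\cP=T_{U_\cP}.
\]
This is the normalized sum of squares explained by regressing $y_u-y_v$ on the signals $h^\top y$, $h\in U$.

\begin{algorithm}[ht]
\caption{Color refinement by regression}\label{alg}
$\cP\gets\{V\}$\;
\lIf{$m<64L$}{\Return $\cP$}
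\While{$|\cP|<m$}{
link two nodes $u,v$ of the same cell if $T_\cP(u,v)\le\tau_{|\cP|}$\;
\lIf{the links connect every cell}{\Return $\cP$}
split one component, chosen by a fixed rule, off a disconnected cell\;
}
\Return $\cP$\;
\end{algorithm}

Each round of Algorithm~\ref{alg} adds one direction to the projector and takes $O(nm+n^2)$ operations.
There are at most $\min\{n,m\}$ rounds, so the total cost is $O(n^2s)$.
The only inputs are the samples and $c$.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be any positive definite matrix, with a cEP $\cC$ of $k$ classes and margin $\rho$.
Run Algorithm~\ref{alg} on $s$ independent samples from $\cN(0,\Sigma)$.
With probability at least $1-c$:
\begin{enumerate}
\item[(i)] the output is a coarsening of $\cC$, whatever the value of $s$;
\item[(ii)] the output equals $\cC$ if
\[
s\ \ge\ 16k+128\,\frac{\sqrt{kL}+L}{\rho^2}.
\]
\end{enumerate}
\end{theorem}

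There is no condition on the spectrum or on the class sizes.
By (i), every distinction between nodes that the algorithm reports can be trusted, even when samples are scarce.

The main difficulty is that each test depends on the outcomes of earlier tests on the same data.
A union bound over all coarsenings would add a term of order $k\log k$ to $L$, and fresh samples in every round would cost a factor $k$.
We avoid both losses by showing that the noise revealed in each round is Gaussian and independent of the past, after normalization, however the earlier splits were chosen.

\section{Scenario II: Aligned excitations}

Suppose now that the excitation is known to be aligned, and that $2\le k<n$.
Then $\Sigma=S+\sigma^2I$ with $S=PSP$ positive semidefinite.
Let $\gamma=\lambda_k(\Sigma)-\sigma^2\ge0$ be the spectral gap and $r=\Tr(\Sigma)/\|\Sigma\|$ the effective rank.

Two more tests become valid in this scenario.
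Equivalent nodes attain the least possible variance $\nu_{uv}=2\sigma^2$, and their difference is independent of $h^\top y$ whenever $h_u=h_v$.
Let $\hat U_l$ be the span of the top $l$ eigenvectors of the sample covariance of the first $m$ samples.
With $d=e_u-e_v$, we link $u$ and $v$ if both of the following hold:
\begin{enumerate}
\item[(V)] $\hat\nu_{uv}\le\frac{1+\epsilon}{1-\epsilon}\min_{u'\ne v'}\hat\nu_{u'v'}$;
\item[(E)] $T_U(u,v)\le\tau_{\dim U}$ for each $U=(I-\frac12dd^\top)\hat U_l$ with $1\le l\le\min\{n-1,m\}$.
\end{enumerate}
Projecting out $d$ in (E) is in the spirit of leave-one-out spectral analysis~\cite{ZZ}.
The \emph{aligned variant} of Algorithm~\ref{alg} intersects the output cells of that algorithm with the connected components of these links. It returns $\{V\}$ if $m<64L$.
It runs in polynomial time and needs none of $k$, $\rho$, $\gamma$, $\sigma$.

\begin{theorem}\label{thm:aligned}
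There is a universal constant $C_0$ such that the following holds for aligned excitations.
With probability at least $1-c$, the aligned variant returns a coarsening of $\cC$, and it returns $\cC$ if
\[
s\ \ge\ C_0\min\left\{\frac{\sqrt{kL}+L}{\rho^2},\ \ \frac{L}{\rho^4},\ \ (\sqrt{kL}+L)\,\frac{r\|\Sigma\|^2}{\gamma^2}\right\}.
\]
The third term is infinite if $\gamma=0$.
\end{theorem}

\noindent\textbf{Comparison with the spectral bound.}
Theorem~1 of~\cite{SS} concerns the $k$-means cost $F=\|(I-Q_{\hat\cC})P\|_F^2\in[0,k]$ of the spectral estimate $\hat\cC$.
It assumes that $k$ is known, that $k$-means is solved exactly, and that $\|y\|^2\le K\,\E\|y\|^2$ almost surely.
It also assumes that the sample covariance satisfies $\|\hat\Sigma-\Sigma\|+\delta\le\lambda_k(\Sigma)-\lambda_{k+1}(\hat\Sigma)$ for some $\delta>0$.
Its conclusion is that, with probability at least $1-c$ and for a constant $\Theta$,
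\[
\sqrt F\le\Theta\sqrt{8k}\,\|\Sigma\|\,(\sqrt\vartheta+\vartheta)/\delta,\qquad \vartheta=K^2r\log(n/c)/s .
\]
Weyl's inequality gives $\delta\le\gamma$. So this bound on $F$ is at least a constant times
\[
F_0=\frac{kL\,r\|\Sigma\|^2}{s\,\gamma^2}.
\]
By the third term in Theorem~\ref{thm:aligned}, our error is \emph{zero} as soon as $F_0\le\min\{k,\sqrt{kL}\}/(2C_0)$.
For $k\le L$ this is, up to a constant, the point at which the earlier bound first beats the trivial bound $F\le k$.

With classes of equal size, misplacing one node gives $F\le2k/n$.
To exclude this, the earlier bound needs $s$ of order $nL\,r\|\Sigma\|^2/\gamma^2$, which for $k\le L$ is $n$ times our third term.
Our first two terms remain finite when $\gamma=0$.

\section{Optimality and examples}

The next theorem shows that Theorem~\ref{thm:main}, and the minimum of the first two terms in Theorem~\ref{thm:aligned}, are optimal up to constant factors whenever $c\ge n^{-O(1)}$.

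\begin{theorem}\label{thm:lower}
Let $n\ge64$, $4\le k\le n/2$, $0<\rho_0\le1/6$ and $0<\alpha<1$.
Consider any estimator, which may know these parameters. Suppose that either
\begin{enumerate}
\item[(i)] the excitation is aligned and $\displaystyle s\le\frac1{500}\min\Big\{\frac{\sqrt{k\log n}+\log n}{\rho_0^2},\ \frac{\log n}{\rho_0^4}\Big\}$, or
\item[(ii)] the excitation is white and $\displaystyle s\le\frac1{1500}\Big(k+\frac{\sqrt{k\log n}+\log n}{\rho_0^2}\Big)$.
\end{enumerate}
Then there are a weighted graph on $n$ nodes and a filter, with $k$ classes and margin $\rho\ge\rho_0$, for which the estimator returns $\cC$ with probability at most $1/2$.
\end{theorem}

For methods that never split a class, some dependence on the margin is necessary on every instance.

\begin{proposition}\label{prop:instance}
Let $c<1/4$. Suppose that, for every positive definite covariance, an estimator returns a coarsening of the cEP with probability at least $1-c$.
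If it returns $\cC$ with probability at least $1-c$ for a given $\Sigma$ with $k\ge2$, then
\[
s\ge\frac{\log(1/(4c))}{nk^2\,\|\Sigma\|^2\|\Sigma^{-1}\|^2\,\rho^2}.
\]
\end{proposition}

In the following examples $\alpha=1/2$ and $c$ is fixed.

\medskip\noindent\textbf{A singular quotient.}
Take a perfect matching together with three isolated nodes, with $f(A)=A$ and aligned excitation.
Here $\gamma=0$, so the theorem of~\cite{SS} does not apply for any $s$.
Both separation metrics of~\cite{Bunea} are of order $1/n$ and one class has bounded size, so their guarantees require order $n^2\log n$ samples.
The exact recovery result of~\cite{CY26} excludes classes this unbalanced.
Since $\|\Sigma\|=1/2$, Proposition~\ref{prop:graphs}(i) gives $\rho^2\ge1/(8n)$, and $O(n\log n)$ samples suffice for Algorithm~\ref{alg}.

\medskip\noindent\textbf{A degenerate spectrum.}
Take $n/5$ disjoint paths on five nodes, with $f(A)=A$ and white excitation.
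The row sums of $A^2$ along a path are $2,3,4,3,2$, so $A$ and $A^2$ share a cEP with three classes.
Every eigenvalue of $\Sigma$ has multiplicity at least $n/5$, so for $n\ge20$ no choice of eigenvalues isolates $U_\cC$.
Still $\|\Sigma\|=1$ and $\rho^2\ge1/(32n)$, and $O(n\log n)$ samples suffice.

\medskip\noindent\textbf{Arbitrary graphs.}
Take any unweighted graph of maximum degree $\Delta\ge1$, with $f(A)=e^{A/\Delta}$ and white excitation.
Proposition~\ref{prop:graphs}(ii) gives $1/\rho=O(nk\Delta)$.
So polynomially many samples recover the cEP of every such graph, without knowledge of the filter.

\section{Conclusion}

The cEP can be extracted exactly from graph signals without a spectral gap, a known number of classes, or an input aligned with the answer.
We determined the required number of samples up to constants, in the worst case over $n$, $k$ and $\rho$.
This is not optimality on every instance: for aligned inputs with few classes of comparable size, the mixture results~\cite{CY21,CY26} have sharp constants and can be smaller than our bounds.
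Sharp constants for general inputs, and non-Gaussian signals, are left open.

\begin{thebibliography}{99}\small
\bibitem{WL} B. Weisfeiler and A. Leman, ``The reduction of a graph to canonical form and the algebra which appears therein,'' \emph{Nauchno-Technicheskaya Informatsia}, 1968.
\bibitem{SS} M. Scholkemper and M. T. Schaub, ``Blind extraction of equitable partitions from graph signals,'' \emph{ICASSP}, 2022. arXiv:2203.05407.
\bibitem{Wai} H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, ``Blind community detection from low-rank excitations of a graph filter,'' arXiv:1809.01485.
\bibitem{TL} W. Teng and Q. Li, ``A matrix optimization method for blind extraction of external equitable partitions from low pass graph signals,'' arXiv:2501.17757.
\bibitem{Bunea} F. Bunea, C. Giraud, X. Luo, M. Royer, and N. Verzelen, ``Model assisted variable clustering: minimax-optimal recovery and algorithms,'' \emph{Ann. Statist.}, 2020.
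\bibitem{LZZ} M. L\"offler, A. Y. Zhang, and H. H. Zhou, ``Optimality of spectral clustering in the Gaussian mixture model,'' \emph{Ann. Statist.}, 2021.
\bibitem{CY21} X. Chen and Y. Yang, ``Cutoff for exact recovery of Gaussian mixture models,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{CY26} J. Chen and Y. Yang, ``Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components,'' arXiv:2612.33677.
\bibitem{KT} S. Kiefer and Q. Tang, ``Approximate bisimulation minimisation,'' arXiv:2110.00326.
\bibitem{MS} F. Michel and M. Siegle, ``Formal error bounds for the state space reduction of Markov chains,'' arXiv:2403.07618.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' \emph{COLT}, 2020.
\bibitem{Amsel} N. Amsel, T. Chen, F. D. Keles, D. Halikias, C. Musco, and C. Musco, ``Fixed-sparsity matrix approximation from matrix-vector products,'' arXiv:2402.09379.
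\bibitem{ITV} Y. I. Ingster, A. B. Tsybakov, and N. Verzelen, ``Detection boundary in sparse regression,'' \emph{Electron. J. Stat.}, 2010.
\bibitem{CV} A. Carpentier and N. Verzelen, ``Optimal sparsity testing in linear regression model,'' arXiv:1901.08802.
\bibitem{ZZ} A. Y. Zhang and H. H. Zhou, ``Leave-one-out singular subspace perturbation analysis for spectral clustering,'' arXiv:2205.14855.
\bibitem{LM} B. Laurent and P. Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, 2000.
\bibitem{KL} V. Koltchinskii and K. Lounici, ``Concentration inequalities and moment bounds for sample covariance operators,'' \emph{Bernoulli}, 2017.
\bibitem{DK} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, 1970.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
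\end{thebibliography}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:graphs}}

We first show that a coarsening without a good cut is close to being equitable.

\begin{lemma}\label{lem:defect}
Let $\cP$ be a strict coarsening of $\cC$ and $Q=Q_\cP$. Then
$\|(I-Q)\Sigma Q\|_F^2\le nk^2\|\Sigma\|^2\rho_\cP^2$.
\end{lemma}

\begin{proof}
Put $\phi_u=Q\Sigma e_u$.
For $h=\phi_u-\phi_v\in U_\cP$, the covariance of $y_u-y_v$ and $h^\top y$ is $\|h\|^2$, and their variances are at most $2\|\Sigma\|$ and $\|\Sigma\|\|h\|^2$.
Hence $\|\phi_u-\phi_v\|\le\sqrt2\,\|\Sigma\|R_\cP(u,v)$.
In particular, $\phi$ takes at most $k$ values by \eqref{eq:null}.

By the definition of $\rho_\cP$, the pairs with $R_\cP\le\rho_\cP$ connect every cell.
So $\|\phi_u-\phi_v\|\le\sqrt2\,k\|\Sigma\|\rho_\cP$ within a cell. The claim follows from
\[
\|(I-Q)\Sigma Q\|_F^2=\sum_{C\in\cP}\frac1{2|C|}\sum_{u,v\in C}\|\phi_u-\phi_v\|^2 .\qedhere
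\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graphs}]
Fix a strict coarsening $\cP$ and let $Q=Q_\cP$.

(i) Choose cells $C,C'$ such that $\Sigma\one_{C'}$ is not constant on $C$.
By \eqref{eq:SigmaP}, its values on $C$ differ by integer multiples of $\alpha^2$.
Cut $C$ along a level set and take $h=\one_{C'}$.
Every pair across the cut has $R_\cP\ge\alpha^2/\sqrt{2\|\Sigma\|\cdot n\|\Sigma\|}$.

(ii) Since $\cP$ is not equitable for $A$, some $A\one_{C'}$ takes two values at distance at least $1$ on one cell.
Thus
\[
\|(I-Q)AQ\|_F^2\ge\|(I-Q)A\one_{C'}\|^2/|C'|\ge1/(2n).
\]
For symmetric $M$ we have $\|MQ-QM\|_F^2=2\|(I-Q)MQ\|_F^2$.
For $M=A$ and $M=\Sigma$, this commutator preserves $U_\cC$ and vanishes on $U_\cC^\perp$.
In an orthonormal eigenbasis of $A$ on $U_\cC$, by \eqref{eq:SigmaP}, the two commutators have entries
\[
(\lambda_i-\lambda_j)Q_{ij}\qquad\text{and}\qquad\alpha^2\big(f(\lambda_i)^2-f(\lambda_j)^2\big)Q_{ij}.
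\]
Therefore $\|(I-Q)\Sigma Q\|_F^2\ge\kappa^2/(2n)$, and Lemma~\ref{lem:defect} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the tail bounds of~\cite[Lemma~1]{LM}. If $Z$ is chi-squared with $t$ degrees of freedom, then
\begin{equation}\label{eq:LM}
\Pr(Z\ge t+2\sqrt{tL}+2L)\le e^{-L},\qquad \Pr(Z\le t-2\sqrt{tL})\le e^{-L}.
\end{equation}

The next lemma is a form of the conditioning argument in~\cite{BHSW,Amsel}.
Let $G\in\R^{n\times m}$ have independent standard normal entries and be independent of a $\sigma$-field $\cF_0$.
Let $a_1,\dots,a_t\in\R^n$, $t\le m$, be random orthonormal vectors.
Let $q_1,\dots,q_t$ be the Gram--Schmidt orthonormalization of $G^\top a_1,\dots,G^\top a_t$.
Put
\[
E_j=\sum_{i\le j}a_ia_i^\top,\qquad \Pi_j=\sum_{i\le j}q_iq_i^\top,
\]
and let $\cF_j$ be generated by $\cF_0$ and the vectors $G^\top a_i$, $Gq_i$ for $i\le j$.

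\begin{lemma}\label{lem:bartlett}
Suppose that each $a_j$ is $\cF_{j-1}$-measurable.
Then $Gq_j=\chi_ja_j+g_j$, where, conditionally on $\cF_{j-1}$, the variable $\chi_j^2$ is chi-squared with $m-j+1$ degrees of freedom and $g_j\sim\cN(0,I-E_j)$ is independent of $\chi_j$.
\end{lemma}

\begin{proof}
We show along the way that, given $\cF_j$, the matrix $G_j=(I-E_j)G(I-\Pi_j)$ has the law of $(I-E_j)G'(I-\Pi_j)$ for an independent copy $G'$ of $G$.
This holds for $j=0$.
Assume it for $j-1$ and condition on $\cF_{j-1}$, which fixes $a_j$ and $\Pi_{j-1}G^\top a_j$.

The vector $(I-\Pi_{j-1})G^\top a_j=G_{j-1}^\top a_j$ is standard normal in a space of dimension $m-j+1$.
Its direction is $q_j$, and we call its length $\chi_j$.
It is independent of $(I-E_j)G_{j-1}$.
Condition on this vector as well, so that $q_j$ is fixed. Then
\[
g_j=(I-E_j)G_{j-1}q_j=(I-E_j)Gq_j
\]
has law $\cN(0,I-E_j)$ and is independent of $G_j=(I-E_j)G_{j-1}(I-q_jq_j^\top)$, which has the asserted law.

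Finally, $q_j$ is orthogonal to $G^\top a_i$ for $i<j$, so $E_jGq_j=\chi_ja_j$.
Thus $\cF_j$ is generated by $\cF_{j-1}$, $G_{j-1}^\top a_j$ and $g_j$, which completes the induction.
\end{proof}

Call $U_1\subset\dots\subset U_t$ an \emph{adaptive chain} if $\dim U_j=j$ and each $U_j$ is a measurable function of the first $m$ samples and of the matrices $Y\Pi_{U_i}$ with $i<j$.

\begin{lemma}\label{lem:test}
Let $m\ge64L$. Fix $t\le\min\{n,m\}$, nodes $u\ne v$, and an adaptive chain of length $t$ ending in $U=U_t$.
With probability at least $1-(t+4)e^{-L}$, all of the following hold:
\begin{enumerate}
\item[(a)] $|\hat\nu_{uv}/\nu_{uv}-1|\le\epsilon$;
\item[(b)] if $R_U(u,v)=0$, then $T_U(u,v)\le\tau_t$;
\item[(c)] if $t\le m/8$ and $mR_U(u,v)^2\ge64(\sqrt{tL}+L)$, then $T_U(u,v)>\tau_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $m\hat\nu_{uv}/\nu_{uv}$ is chi-squared with $m$ degrees of freedom.
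By \eqref{eq:LM} and $m\ge64L$, (a) fails with probability at most $2e^{-L}$.
Also $\epsilon\le3/8$, so
\begin{equation}\label{eq:eps}
\frac{1+\epsilon}{1-\epsilon}\le1+3.2\,\epsilon\le2.2 .
\end{equation}

Write $Y=\Sigma^{1/2}G$, and let $\cF_0$ be generated by the first $m$ samples.
Choose orthonormal $a_1,\dots,a_t$, with a fixed sign convention, such that $a_1,\dots,a_j$ span $\Sigma^{1/2}U_j$.
Then $\Pi_{U_j}=\Pi_j$ and $Y\Pi_j$ is $\cF_j$-measurable, so Lemma~\ref{lem:bartlett} applies.
Put
\[
b=\frac{\Sigma^{1/2}(e_u-e_v)}{\sqrt{\nu_{uv}}},\qquad\beta_j=b^\top a_j,\qquad R_j^2=\sum_{i\le j}\beta_i^2 .
\]
Then $\|b\|=1$ and $R_t=R_U(u,v)$, and $\beta_j,R_j$ are $\cF_{j-1}$-measurable. Moreover,
\[
T_U(u,v)=\frac{\nu_{uv}}{\hat\nu_{uv}}X,\qquad X=\sum_{j\le t}\xi_j^2,\qquad
\xi_j=b^\top Gq_j=\chi_j\beta_j+\sqrt{1-R_j^2}\,N_j .
\]
Here $N_j$ is $\cF_j$-measurable and standard normal given $\cF_{j-1}$ and $\chi_j$.
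(If $R_j=1$, we take an auxiliary normal variable for $N_j$ and adjoin it to the filtration.)
In particular, $N_1,\dots,N_t$ are independent.

For (b), note that $R_t=0$ implies $X=\sum_jN_j^2$.
By \eqref{eq:LM}, this sum is at most $t+2\sqrt{tL}+2L$ except with probability $e^{-L}$.
Together with (a), this gives (b).

For (c), let $t\le m/8$.
If $\xi\sim\cN(\mu,w)$ with $0\le w\le1$, and $0<\lambda\le1/2$, then
\[
\E e^{-\lambda\xi^2}=(1+2\lambda w)^{-1/2}\exp\Big(-\frac{\lambda\mu^2}{1+2\lambda w}\Big)
\le\exp\big(-\lambda w-\lambda\mu^2/2+\lambda^2\big).
\]
We apply this conditionally on $\cF_{j-1}$ and $\chi_j$, for $j=t,\dots,1$, and obtain
\[
\E\exp\Big(-\lambda\sum_{j\le t}\big[\xi_j^2-(1-R_j^2)-\tfrac12\chi_j^2\beta_j^2\big]\Big)\le e^{t\lambda^2}.
\]
Take $\lambda=\min\{1/2,\sqrt{L/t}\}$, so that $t\lambda+L/\lambda\le2\sqrt{tL}+2L$.
By Markov's inequality and $R_j\le R_t$, except with probability $e^{-L}$,
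\[
X\ge t(1-R_t^2)+\tfrac12R_t^2\min_{j\le t}\chi_j^2-2\sqrt{tL}-2L .
\]
By \eqref{eq:LM}, except with probability $te^{-L}$, every $\chi_j^2$ is at least $7m/8-2\sqrt{mL}\ge5m/8$.
Under the hypothesis of (c) we therefore have
\[
X\ge t+\tfrac3{16}mR_t^2-2\sqrt{tL}-2L\ge t+10(\sqrt{tL}+L).
\]
On the other hand, $t\le m/8$ gives $3.2\,\epsilon t\le3.4\sqrt{tL}$. So \eqref{eq:eps} yields
\[
(1+\epsilon)\tau_t\le t+7.8\sqrt{tL}+4.4L<X .
\]
With (a), this gives $T_U(u,v)>\tau_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m<64L$, then (i) is trivial and the hypothesis of (ii) fails. So let $m\ge64L$.

Let $\cP_t$ be the partition with $t$ cells built by the algorithm.
After it stops, continue the sequence up to $t=\min\{n,m\}$ by splitting off the first node that is not alone in its cell.
Since $T_{\cP_i}$ is determined by $\hat\nu$ and $Y\Pi_{U_{\cP_i}}$, the spaces $U_{\cP_t}$ form an adaptive chain.
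Hence the conclusions of Lemma~\ref{lem:test} hold for all pairs and all $t$, except with probability
\[
\tfrac12n^3(n+4)e^{-L}\le3c/8 .
\]
We work on this event.

(i) The partition $\cP_1=\{V\}$ is a coarsening of $\cC$.
If the current partition is a coarsening, then \eqref{eq:null} and (b) show that all equivalent nodes are linked.
So every component is a union of classes, and the next partition is again a coarsening.

(ii) Now $m\ge8k+64(\sqrt{kL}+L)/\rho^2$.
Suppose that the output $\cP$ is a strict coarsening.
Then $t=|\cP|<k\le m/8$, so the algorithm stopped because every cell was connected.
By the definition of $\rho$, some cell has a cut across which $R_\cP\ge\rho$.
By (c), no link crosses this cut, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:aligned}}

We use two known results on the sample covariance $\hat\Sigma$ of the first $m$ samples.
By~\cite{KL}, there is a universal constant $C_1$ such that, for $m\ge r+L$ and with probability at least $1-e^{-L}$,
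\begin{equation}\label{eq:KL}
\|\hat\Sigma-\Sigma\|\le C_1\|\Sigma\|\sqrt{(r+L)/m}.
\end{equation}
If $\gamma>0$, then $U_\cC$ is spanned by the top $k$ eigenvectors of $\Sigma$, and the Davis--Kahan theorem~\cite{DK} gives
\begin{equation}\label{eq:DK}
\|(I-P)w\|\le2\|\hat\Sigma-\Sigma\|\,\|w\|/\gamma\qquad\text{for all }w\in\hat U_k .
\end{equation}

\begin{proof}
Again let $m\ge64L$.
Each subspace in (E) depends only on the first $m$ samples, and almost surely has dimension $l$.
So it is the end of an adaptive chain, and Lemma~\ref{lem:test} holds for all these tests except with probability $3c/8$.
We work on the intersection of this event, the event in the proof of Theorem~\ref{thm:main}, and, if $m\ge r+L$, the event \eqref{eq:KL}.
It has probability at least $1-c$.

For a pair $u\ne v$, write $d=e_u-e_v$ and $D=d^\top Sd$, so that $\nu_{uv}=D+2\sigma^2$.
Note that
\begin{equation}\label{eq:perp}
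d^\top\Sigma h=d^\top Sh\qquad\text{for all }h\perp d .
\end{equation}

\emph{No class is split.}
If $u\sim v$, then $Sd=0$.
So the pair passes (E), by \eqref{eq:perp} and Lemma~\ref{lem:test}(b).
As $k<n$, such a pair exists, and $\min\hat\nu_{u'v'}$ lies between $2\sigma^2(1-\epsilon)$ and $2\sigma^2(1+\epsilon)$.
Hence equivalent pairs also pass (V), and the output is a coarsening of $\cC$.
It equals $\cC$ if Algorithm~\ref{alg} returns $\cC$, or if every inequivalent pair fails (V) or (E).

\emph{The second term.}
A pair fails (V) if $1+D/(2\sigma^2)>\big(\frac{1+\epsilon}{1-\epsilon}\big)^2$.
By \eqref{eq:eps}, the right-hand side is at most $1+10.24\,\epsilon$. So it suffices that
\begin{equation}\label{eq:V}
D/(2\sigma^2)\ge31\sqrt{L/m}.
\end{equation}
Let $u\not\sim v$, and let $\cP$ arise from $\cC$ by merging their two classes.
By \eqref{eq:null}, the only cut of positive value separates these two classes, so $R_\cP(u,v)\ge\rho$.
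Every $h\in U_\cP$ is orthogonal to $d$, so \eqref{eq:perp} and Cauchy--Schwarz give $(d^\top\Sigma h)^2\le D\,h^\top\Sigma h$.
Thus $\rho^2\le D/\nu_{uv}\le D/(2\sigma^2)$.
So \eqref{eq:V} holds for all inequivalent pairs once $m\ge961L/\rho^4$.

\emph{The first term.}
If $k\le L/\rho^4$, then $k\le\sqrt{kL}/\rho^2$ and Theorem~\ref{thm:main}(ii) applies.
Otherwise $\sqrt{kL}/\rho^2\ge L/\rho^4$ and the previous case applies.

\emph{The third term.}
Put $\Gamma=r\|\Sigma\|^2/\gamma^2=\|\Sigma\|\Tr(\Sigma)/\gamma^2$, and note that $\Gamma\ge\max\{k,r,\sigma^4/\gamma^2\}$.
For large $C_0$ we have $k\le m/8$, and \eqref{eq:KL} and \eqref{eq:DK} give $\|(I-P)w\|\le\|w\|/24$ on $\hat U_k$.

Let $u,v$ lie in different classes, of sizes $n_u$ and $n_v$.
Then $\|Pd\|^2=1/n_u+1/n_v\ge2/n$ and $D\ge\gamma\|Pd\|^2$.
If one of the two classes is a singleton, then $D\ge\gamma$, and \eqref{eq:V} holds for large $C_0$.

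Otherwise $\|Pd\|\le1$, and for $w\in\hat U_k$,
\[
\|P(I-\tfrac12dd^\top)w\|\ge\|Pw\|-\tfrac12\|Pd\|\,|d^\top w|\ge\Big(1-\frac1{24}-\frac1{\sqrt2}\Big)\|w\|\ge\frac{\|w\|}4 .
\]
So $P(I-\frac12dd^\top)$ maps $\hat U_k$ bijectively onto $U_\cC$.
Hence $U=(I-\frac12dd^\top)\hat U_k$ contains a vector $h\perp d$ with $Ph=Pd$ and $\|h\|\le4\|Pd\|$.
Since $S=PSP$, this vector satisfies
\[
d^\top\Sigma h=D,\qquad h^\top\Sigma h=D+\sigma^2\|h\|^2\le D(1+16\sigma^2/\gamma).
\]
Also $\nu_{uv}\le D(1+n\sigma^2/\gamma)$. Therefore
\[
R_U(u,v)^{-2}\le16(\gamma+\sigma^2)(\gamma+n\sigma^2)/\gamma^2\le16\,\Gamma .
\]
For large $C_0$, Lemma~\ref{lem:test}(c) shows that the pair fails (E).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $p=k-3$. We label $p+1$ of the nodes $0,\dots,p$ and call them anchors.
The remaining nodes form a set $B$ with $|B|\ge n/2$.
For $j\in B$, let $\cC_j$ consist of the anchors as singletons, $\{j\}$ and $B\setminus\{j\}$.
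We construct signals with cEP $\cC_j$ from which a uniformly random $j$ cannot be identified.
Multiplying all signals by a common constant changes neither the margin nor the estimation problem.

\medskip\emph{(i) Construction.}
Let $\theta=3\rho_0\le1/2$, and draw $\omega$ once, uniformly from $\{\pm p^{-1/2}\}^p$.
With independent standard normal $\zeta\in\R$, $x\in\R^p$ and $z\in\R^n$, and a large number $M$, set
\begin{align*}
y_0&=M^2\zeta+z_0, & y_a&=(a+1)M\zeta+x_a+z_a\quad(1\le a\le p),\\
y_j&=M\zeta+\theta\omega^\top x+z_j, & y_u&=M\zeta+z_u\quad(u\in B\setminus\{j\}).
\end{align*}
The law is invariant under permutations of $B\setminus\{j\}$, so $\cC_j$ is equitable for the covariance.

Let $\cP$ be a strict coarsening of $\cC_j$.
If an anchor $a$ shares its cell with other nodes $v$, cut it off.
As $M\to\infty$, both $y_a-y_v$ and $\one_V^\top y$ have correlation tending to $\pm1$ with $\zeta$, so $\rho_\cP\to1$.
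Otherwise $\cP$ consists of the anchors and $B$, and we cut off $j$.
The combination $\sum_{a\ge1}\omega_a(y_a-\frac{a+1}My_0)$ tends to $\sum_{a\ge1}\omega_a(x_a+z_a)$.
Its correlation with $y_j-y_u$ thus tends to $\theta/\sqrt{2(2+\theta^2)}>\rho_0$.
For large $M$, therefore, no strict coarsening is equitable, $\cC_j$ is the cEP, and $\rho\ge\rho_0$.

For large $M$ the covariance is $A+I$, where $A=PAP$ is positive semidefinite with positive entries.
Take $A$ as the graph, and let $f$ interpolate $\lambda\mapsto(\sigma/\alpha)\sqrt\lambda$ on its spectrum.
Then \eqref{eq:model} has covariance $\sigma^2(A+I)$, for both the aligned and the white excitation.
As $f$ and $f^2$ are injective on the spectrum, the matrices $A$, $f(A)$ and $f(A)^2$ all have cEP $\cC_j$.

\medskip\emph{(i) Indistinguishability.}
Reveal all samples of $\zeta$ and $x$ to the estimator, and let $X\in\R^{s\times p}$ hold those of $x$.
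Let $\Pr_0$ be the law for $\theta=0$, and let $w_j\in\R^s$ hold the samples of $y_j-M\zeta$.
The likelihood ratio of hypothesis $j$, averaged over $\omega$, is
\[
\Lambda_j=\E_\omega\exp\big(\theta w_j^\top X\omega-\theta^2\|X\omega\|^2/2\big).
\]
Let $\omega'$ be an independent copy of $\omega$, and put $\eta=\omega^\top\omega'$.
Integrating over $w_j$ and then over the rows of $X$ gives
\[
\E_0\Lambda_j^2=\E\exp\big(\theta^2\langle X\omega,X\omega'\rangle\big)=\E(1-\psi)^{-s/2},\qquad\psi=2\theta^2\eta+\theta^4(1-\eta^2).
\]
Since $|\psi|\le2\theta^2\le1/2$, we have $-\log(1-\psi)\le\psi+\psi^2\le2\theta^2\eta+5\theta^4$.
As $\eta$ is an average of $p$ independent signs,
\[
\log\E_0\Lambda_j^2\le\tfrac52s\theta^4+\min\Big\{s\theta^2,\ \frac{s^2\theta^4}{2p}\Big\}.
\]
By the hypothesis on $s$, the first summand is at most $0.405\log n$, and $s\theta^2\le0.036\max\{\log n,\sqrt{k\log n}\}$.
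The minimum is then at most $0.036\log n$: use its first entry if $k\le\log n$, and its second entry with $p\ge k/4$ otherwise.
Hence $\E_0\Lambda_j^2\le\sqrt n$.

The events $\mathcal E_j$ that the estimator outputs $\cC_j$ are disjoint.
By Cauchy--Schwarz, the average success probability is
\[
\frac1{|B|}\sum_{j\in B}\E_0[\Lambda_j\one_{\mathcal E_j}]\le\frac{n^{1/4}}{|B|}\sum_{j\in B}\sqrt{{\Pr}_0(\mathcal E_j)}\le\frac{n^{1/4}}{\sqrt{|B|}}\le\sqrt2\,n^{-1/4}\le\frac12 .
\]
Some choice of $j$ and $\omega$ does no better than this average, which proves (i).

\medskip\emph{(ii) Reduction.}
If $k\le\log n/\rho_0^4$, then $k\le\sqrt{k\log n}/\rho_0^2\le\log n/\rho_0^4$.
So $s$ satisfies the bound in (i), and the construction above applies with white excitation.
Otherwise $k>6^4$ and $s\le k/500\le k-4=p-1$. We treat this case with a second construction.

\medskip\emph{(ii) Construction.}
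Draw $\omega$ once, uniformly from $[-1,1]^{p-1}$, and let $0<\mu\le1$.
With independent standard normal $\zeta,g,x_1,\dots,x_{p-1}$ and $z_u$, $u\in B$, put $x_p=\sum_{a<p}\omega_ax_a+\mu g$ and
\begin{align*}
y_0&=M^2\zeta, & y_a&=(a+1)M\zeta+x_a\quad(1\le a\le p),\\
y_j&=M\zeta+(g+z_j)/\sqrt2, & y_u&=M\zeta+z_u\quad(u\in B\setminus\{j\}).
\end{align*}
The $n$ underlying variables are linear functions of $y$, so the covariance $A$ of $y$ is positive definite.
The partition $\cC_j$ is equitable for $A$, as before.
Fix $M$, uniformly in $\omega$ and $\mu$, so large that $A$ has positive entries and that cutting off an anchor has value at least $1/2$.
The variable $g$ is a linear combination of the anchor signals, and $\operatorname{corr}(y_j-y_u,g)=1/2$.
So the cEP is $\cC_j$ and $\rho\ge1/2\ge\rho_0$.

For fixed $\mu$, compactness gives a constant $\Lambda$ with $\Lambda A\succeq\sigma^2I$ for all $\omega$ and $j$.
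Take $A$ as the graph, and let $f$ interpolate $\lambda\mapsto\alpha^{-1}\sqrt{\Lambda\lambda-\sigma^2}$ on its spectrum.
With white excitation, \eqref{eq:model} has covariance $\Lambda A$. Again $A$, $f(A)$ and $f(A)^2$ have cEP $\cC_j$.

\medskip\emph{(ii) Indistinguishability.}
Condition on the samples of all underlying variables, leaving only $\omega$ random.
The samples of $x_p$ form the vector $X\omega+\mu\mathbf g$, where $X\in\R^{s\times(p-1)}$ and $\mathbf g\in\R^s$ are now fixed.
Since $s\le p-1$, the matrix $X$ almost surely has full row rank, so $X\omega$ has a density on $\R^s$.

Translation is continuous in $L^1(\R^s)$.
By dominated convergence, as $\mu\to0$ the law of the data, averaged over $\omega$, tends in total variation to the law for $\mu=0$.
At $\mu=0$ the variable $g$ enters only through $(g+z_j)/\sqrt2$, so this limit does not depend on $j$.
The average success probability of every estimator is therefore at most $1/|B|+o(1)$, uniformly over estimators.
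This is below $1/2$ for small $\mu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:instance}}

\begin{proof}
Choose a strict coarsening $\cP$ with $\rho_\cP=\rho$, and put
\[
Q=Q_\cP,\qquad\Sigma'=Q\Sigma Q+(I-Q)\Sigma(I-Q).
\]
Then $\cP$ is equitable for $\Sigma'$.
So $\cC$ is not a coarsening of the cEP of $\Sigma'$, and under $\Sigma'$ the estimator outputs $\cC$ with probability at most $c$.

We have $\|\Sigma'^{-1}\|\le\|\Sigma^{-1}\|$ and $\|\Sigma-\Sigma'\|_F^2=2\|(I-Q)\Sigma Q\|_F^2$.
The Kullback--Leibler divergence $\mathrm{KL}$ between $\cN(0,\Sigma)$ and $\cN(0,\Sigma')$ is at most the sum of the divergences in both directions. With Lemma~\ref{lem:defect}, this gives
\[
\mathrm{KL}\le\tfrac12\big\|\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\big\|_F^2\le nk^2\|\Sigma\|^2\|\Sigma^{-1}\|^2\rho^2 .
\]
By the Bretagnolle--Huber inequality~\cite[Lemma~2.6]{Tsy}, the two error probabilities of any test based on $s$ samples sum to at least $\frac12e^{-s\,\mathrm{KL}}$.
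Testing whether the output is $\cC$ gives $2c\ge\frac12e^{-s\,\mathrm{KL}}$, and the claim follows.
\end{proof}

\end{document}
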